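\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\lo}{\underline{\varrho}}
\newcommand{\up}{\varsigma^{*}}
\newcommand{\Er}{\mathrm{Err}}
\newcommand{\mom}[1]{\langle #1\rangle}

\begin{document}

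\title{The exact price of adaptation in a regression with conditionally Gaussian semimartingale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal is observed in continuous time in a conditionally Gaussian
noise whose covariance operator is only known to lie between two constants.
The robust minimax risk on a given Sobolev ball is then governed by the Pinsker
constant. We prove that this constant cannot be attained adaptively unless the
two bounds coincide, and we find the exact constant that replaces it. The new
constant is the value of a convex variational problem, and one shrinkage
procedure attains it on all Sobolev balls simultaneously. When the bounds are
far enough apart, the optimal adaptive risk is explicit and depends only on their
difference. For dependent noises restricted only by moment bounds on stochastic
integrals we describe the attainable adaptive rates. The minimax rate can be
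attained for two smoothness levels if and only if these bounds are sub-Gaussian.
\end{abstract}

\noindent{\bf Keywords:} adaptive estimation, conditionally Gaussian noise,
model selection, Pinsker constant, robust risk, shrinkage.

\section{Introduction}\label{sec:In}

Let a $1$-periodic function $S\in L_2[0,1]$ be observed over $n$ periods in the model
\begin{equation}\label{In.1}
\dd y_t=S(t)\dd t+\dd\xi_t,\qquad 0\le t\le n .
\end{equation}
The noise $\xi$ is a semimartingale, and all that is known about its law $Q$ is
that it belongs to a family $\cQ_n$. For a bounded Borel function $f$ put
$I_n(f)=\int_0^nf\,\dd\xi$ and $\|f\|_n^2=\int_0^nf^2(t)\dd t$. The basic
assumption in the literature on this model is
\begin{equation}\label{In.2}
\E_QI_n(f)=0,\qquad \E_QI_n^2(f)\le\varkappa\|f\|_n^2 .
\end{equation}
An estimate $\wh S$ is judged by its robust risk
$$
\cR_n^*(\wh S,S)=\sup_{Q\in\cQ_n}\E_{Q,S}\|\wh S-S\|^2 ,
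$$
where $\|\cdot\|$ is the norm of $L_2[0,1]$. For an integer $k\ge1$ and $r\ge0$,
let $W_{k,r}$ be the periodic Sobolev ball $\sum_{i=0}^k\|S^{(i)}\|^2\le r$.

Pinsker \cite{Pi} proved that in white noise of intensity $\up$ the minimax risk
on $W_{k,r}$ is equivalent to $l_k(r)v_n^{-2k/(2k+1)}$, where
$$
v_n=\frac n{\up},\qquad
l_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac k{\pi(k+1)}\Big)^{2k/(2k+1)} .
$$
His estimate is linear, so it keeps this risk under every noise that satisfies
\eqref{In.2} with $\varkappa=\up$. It depends on $k$ and $r$. Efromovich and
Pinsker \cite{EP84} discovered that in white noise the same constant can be
reached without knowing them. Such adaptive efficiency was later obtained for
heteroscedastic regression \cite{EP96,GP}, and by Konev and Pergamenshchikov
\cite{KP09,KP12} for the robust risk in \eqref{In.1}. Fathi, Goldstein, Reinert
and Saumard \cite{FGRS} extended Pinsker asymptotics for Stein shrinkage to
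non-Gaussian vectors with dependent coordinates. Pchelintsev and
Pergamenshchikov \cite{PP} posed the problem of robust adaptive efficient
estimation for a general conditionally Gaussian semimartingale, and treated it
by combining shrinkage with model selection.

The efficiency proofs in these works rely on a noise level that is known or can
be estimated. In \cite{PP} this is ensured by condition $\mathbf C_1$, which
requires the Fourier coefficients of the noise to have asymptotically one and
the same variance. For a Gaussian noise with unknown covariance, the oracle
inequalities of \cite{KP10} give the right rate but, as is pointed out in
\cite{PP}, not efficiency. So it remained open whether adaptive efficient
estimation is possible in the general conditionally Gaussian model and, if it is
not, what the best adaptive risk is.

This paper answers both questions. Suppose that the conditional covariance
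operator of the noise lies between the constants $\lo$ and $\up$, and put
$\delta=1-\lo/\up$. We prove the following.
\begin{itemize}
\item The exact adaptive constant is $\rho_k(\delta)l_k(r)$, where
$\rho_k(\delta)$ is the value of the convex problem \eqref{Sh.1}. One procedure
attains it for all $k$ and $r$.
\item The excess $\rho_k(\delta)-1$ is of exact order $\delta^4$. Thus any fixed
uncertainty about the spectrum of the noise, however small, rules out adaptive
efficiency. This happens already for Gaussian noises and known $k$.
\item If $\delta\ge(2-2^{-1/k})^{-1}$, the optimal adaptive risk on $W_{k,r}$ is
equivalent to
\begin{equation}\label{In.3}
((2k+1)r)^{1/(2k+1)}\Big(\frac{\up-\lo}{\pi n}\Big)^{2k/(2k+1)} .
\end{equation}
\item If the noise is restricted only by bounds on the moments of $I_n(f)$,
adaptation costs a constant factor when the bounds are sub-Gaussian, and it
changes the rate otherwise. We find the constant in the first case and the rates
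in the second. Under \eqref{In.2} alone, these rates are those of a projection
estimate with a nonrandom number of terms.
\end{itemize}

A price for adaptation is familiar in estimation at a point, since the work of
Lepski \cite{Le} and Brown and Low \cite{BL}; for exact constants see Tsybakov
\cite{Ts}. Here the loss is the integrated one, and the cause is different: a
rough signal in weak noise can produce the same observations as a smooth signal
in stronger noise. A deterministic relative of this effect is Bakushinskii's
theorem \cite{Ba} on regularization with an unknown noise level. To our
knowledge, the constants $\rho_k(\delta)$ and the rates of
Section~\ref{sec:Un} are new.

Section~\ref{sec:No} specifies the noise. Section~\ref{sec:Sh} introduces the
variational problem and the optimal weights. Section~\ref{sec:Mo} constructs the
procedure and bounds its risk, and Section~\ref{sec:Ae} gives the matching lower
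bounds. Section~\ref{sec:Un} deals with moment conditions. The proofs are in
Section~\ref{sec:Pr}, and auxiliary lemmas are in the Appendix.

\section{Conditionally Gaussian noise}\label{sec:No}

Fix $\up>0$ and $0\le\lo\le\up$, and keep the notation $v_n=n/\up$ and
$\delta=1-\lo/\up$. We use the trigonometric basis: $\phi_1=1$, and for $j\ge2$
the function $\phi_j(t)$ is $\sqrt2\cos(\varpi_jt)$ if $j$ is even and
$\sqrt2\sin(\varpi_jt)$ if $j$ is odd, where $\varpi_j=2\pi[j/2]$. In terms of
the coefficients $\theta_j=\int_0^1S\phi_j\,\dd t$, the ball $W_{k,r}$ is given by
$$
\sum_{j\ge1}(1+\varpi_j^2+\dots+\varpi_j^{2k})\theta_j^2\le r .
$$
We normalize the empirical coefficients as
\begin{equation}\label{No.1}
X_j=\frac{\sqrt{v_n}}n\int_0^n\phi_j\,\dd y=\vartheta_j+\eta_j,\qquad
\vartheta_j=\sqrt{v_n}\,\theta_j,\quad \eta_j=\frac{I_n(\phi_j)}{\sqrt{n\up}} .
\end{equation}
For a set $B$ of indices, $|B|$ is its cardinality, $X_B=(X_j)_{j\in B}$, and
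$|X_B|$ is the Euclidean norm. The first of the two conditions below is used for
upper bounds and the second for lower bounds.

\medskip
\noindent$\bH_1$) {\it There are numbers $1\le L_n=n^{o(1)}$ such that, for all
$Q\in\cQ_n$, all intervals $B\subset\{1,\dots,n\}$ and all $x\in\mathbb R^B$,
$$
\E_Q\Big(\sum_{j\in B}x_j\eta_j\Big)^2\le L_n|x|^2
\quad\text{and}\quad \E_Q\,d_B^2\le L_n|B| ,
$$
where $d_B$ is the distance from $|\eta_B|^2$ to the interval
$[(1-\delta)|B|,\,|B|]$.}

\medskip
\noindent$\bH_2$) {\it The family $\cQ_n$ contains the laws of all centered
Gaussian semimartingales with stationary increments for which
$\lo\|f\|_n^2\le\E I_n^2(f)\le\up\|f\|_n^2$ for all $f$.}

\medskip
The main example is the family $\cQ_n^{\rm cg}$ of all semimartingale noises that
are centered Gaussian conditionally on some $\sigma$-field $\mathcal G$ and satisfy
$$
\lo\|f\|_n^2\le\E\big(I_n^2(f)\mid\mathcal G\big)\le\up\|f\|_n^2
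\quad\text{a.s. for all }f .
$$
Condition $\bH_2$ is obvious here. The conditional covariance matrix $G$ of
$\eta_B$ has its eigenvalues in $[1-\delta,1]$. The conditional mean of
$|\eta_B|^2$ is $\operatorname{tr}G$, and its conditional variance is
$2\operatorname{tr}G^2\le2|B|$. Hence $\bH_1$ holds with $L_n=2$. By Pinsker's
theorem, the robust minimax risk for $\cQ_n^{\rm cg}$ on a known ball $W_{k,r}$ is
equivalent to $l_k(r)v_n^{-2k/(2k+1)}$, whatever the value of $\lo$.

\begin{remark}
Condition $\bH_1$ also covers the noises of \cite{PP}. Suppose that \eqref{In.2}
holds with a fixed $\varkappa$, and that conditions $\mathbf C_1$ and
$\mathbf C_2$ of \cite{PP} hold uniformly in $Q$, with proxy variance
$\sigma_Q\in[\lo,\up]$. They say that
$\sum_{j\le n}|\E_Q\eta_j^2-\sigma_Q/\up|\le n^{o(1)}$ and
$\operatorname{Var}_Q(\sum_{j\le n} x_j\eta_j^2)\le n^{o(1)}|x|^2$, which gives
$\bH_1$. Adding such laws to $\cQ_n^{\rm cg}$ therefore changes none of the
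results of Sections~\ref{sec:Mo} and~\ref{sec:Ae}.
\end{remark}

\section{Shrinkage weights}\label{sec:Sh}

Integrals without limits are taken over $(0,\infty)$. For a fixed $k$ we write
$$
\mom f=\int x^{2k}f(x)\dd x,\qquad \nu_k=\frac k{k+1},\qquad
a_k=\frac{\nu_k}{2k+1},
$$
and we put $p_k(a)=\nu_k(a/a_k)^{1/(2k+1)}$. Then $l_k(r)=p_k(\pi^{-2k}r)$.
Let $\Gamma$ be the set of $\gamma\in L_2(0,\infty)$ with $0\le\gamma\le1$, and let
$$
R_k(\gamma)=\int\gamma^2+a_k\operatorname*{ess\,sup}_{x>0}
\frac{(1-\gamma(x))^2}{x^{2k}} .
$$
This is the largest white noise risk of the weight function $\gamma$ over the
signal spectra $u\ge0$ with $\mom u\le a_k$. For Pinsker's weight function
$\gamma^\circ(x)=(1-x^k)_+$ it equals $\nu_k=p_k(a_k)$.

Let $\cB$ be the set of measurable functions $b$ with $0\le b\le\delta$ and
$\mom b<\infty$. We define
\begin{equation}\label{Sh.1}
\rho_k(\delta)=\inf_{\gamma\in\Gamma}\ \sup_{b\in\cB}\
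\frac{R_k(\gamma)+\int(1-2\gamma)b}{p_k(a_k+\mom b)} .
\end{equation}
The meaning of $b$ is as follows. An observed spectrum $1+u$ may come from the
signal spectrum $u$ and the noise spectrum $1$. It may equally well come from the
signal spectrum $u+b$ and the noise spectrum $1-b$. Passing from the first
explanation to the second adds $\int(1-2\gamma)b$ to the risk and $\mom b$ to the
radius of the ball. The supremum in \eqref{Sh.1} is a convex function of $\gamma$.

\begin{theorem}\label{Th.Sh}
For all $k\ge1$ and $0\le\delta\le1$, the infimum in \eqref{Sh.1} is attained at
some $\gamma_k\in\Gamma$, and the following assertions hold.
\begin{enumerate}
\item[\rm(i)] One has
$$
\rho_k(\delta)\ge\rho_k^\circ(\delta):=\Big(\frac{(k+1)\delta}k\Big)^{2k/(2k+1)} .
$$
If $\delta\ge\delta_k:=(2-2^{-1/k})^{-1}$, then
$\rho_k(\delta)=\rho_k^\circ(\delta)$ and one can take $\gamma_k=\gamma^\circ$.
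\item[\rm(ii)] There are constants $0<c_k\le C_k<\infty$, depending only on $k$,
such that
$$
1+c_k\delta^4\le\rho_k(\delta)\le1+C_k\delta^4 .
$$
\end{enumerate}
\end{theorem}

For example, $\rho_1(\delta)=(2\delta)^{2/3}$ for $\delta\ge2/3$, and
$\rho_1(1)=1.587\ldots$

\section{Model selection method}\label{sec:Mo}

The noise variances cannot be estimated under $\bH_1$, so an unbiased estimate of
the risk is not available. We select the scale of the weight function from the
part of the observed energy that the noise cannot explain. Each smoothness level
gets its own band of frequencies.

Let $n$ be large, and put
$$
\ve=1/\ln n,\qquad k^*=[\sqrt{\ln n}],\qquad T_l=[n^{1/(2l)}] .
$$
For $1\le l\le k^*$, the $l$-th band is the interval $(T_{l+1},T_l]$. Divide it
into blocks $B=(J_B-|B|,J_B]$ with integer ends, so that
\begin{equation}\label{Mo.1}
\ve J_B/4\le|B|\le\ve J_B .
\end{equation}
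This can be done by rounding a geometric partition, since the ratios
$T_l/T_{l+1}$ stay bounded away from $1$ and $\ve T_{k^*+1}\to\infty$. There are
$O(\ln^2n)$ blocks in all. We identify a block with the set of its integer
points, and we write $\sum^{(l)}$ for a sum over the blocks of the $l$-th band.

Define the excess energies and the selected scales by
\begin{equation}\label{Mo.2}
U_B=\frac{\big(|X_B|^2-(1+2\ve)|B|\big)_+}{1+\ve},\qquad
\wh m_l=\Big(\frac1{a_l}\sum\nolimits^{(l)}J_B^{2l}U_B\Big)^{1/(2l+1)} .
\end{equation}
The comparison of block energies with a slightly inflated noise level is taken
from \cite{EP84,CT}. A block of the $l$-th band receives the weight
$$
g_B=\frac1{|B|}\int_B\gamma_l(x/\wh m_l)\,\dd x\quad\text{if }\wh m_l\le T_l,
\qquad g_B=1\quad\text{if }\wh m_l>T_l ,
$$
with the convention $\gamma_l(x/0)=0$. The procedure is
\begin{equation}\label{Mo.3}
S^*=v_n^{-1/2}\Big(\sum_{j\le T_{k^*+1}}X_j\phi_j
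+\sum_Bg_B\sum_{j\in B}X_j\phi_j\Big) .
\end{equation}
It depends on $\lo$ and $\up$, but not on $k$ or $r$. We state the results for
the normalized risk
$$
\bR_n(\wh S;k,r)=v_n^{2k/(2k+1)}\sup_{S\in W_{k,r}}\cR_n^*(\wh S,S) .
$$

\begin{theorem}\label{Th.Up}
Assume $\bH_1$. Then, for all $k\ge1$ and $r\ge0$,
$$
\limsup_{n\to\infty}\bR_n(S^*;k,r)\le\rho_k(\delta)\,l_k(r) .
$$
\end{theorem}

\section{Asymptotic efficiency}\label{sec:Ae}

We now show that the factor $\rho_k(\delta)$ cannot be reduced. Infima are taken
over all estimates based on the whole path $(y_t)_{0\le t\le n}$.

\begin{theorem}\label{Th.Lo}
Assume $\bH_2$, and let $k\ge1$.
\begin{enumerate}
\item[\rm(i)] For every $\rho<\rho_k(\delta)$ there is a finite set
$\mathcal E\subset(0,\infty)$ such that
$$
\liminf_{n\to\infty}\ \inf_{\wh S}\ \max_{r\in\mathcal E}\
\frac{\bR_n(\wh S;k,r)}{l_k(r)}\ge\rho .
$$
\item[\rm(ii)] If $\bR_n(\wh S_n;k,0)\to0$, then for every $r>0$
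$$
\liminf_{n\to\infty}\bR_n(\wh S_n;k,r)\ge\rho_k^\circ(\delta)\,l_k(r) .
$$
\end{enumerate}
\end{theorem}

The hypothesis of (ii) concerns only the signal $S=0$. It is satisfied by every
estimate that attains the minimax rate on some ball of smoothness greater than
$k$. Theorems~\ref{Th.Sh}, \ref{Th.Up} and~\ref{Th.Lo} together give the main
result.

\begin{corollary}\label{Co.Main}
Assume $\bH_1$ and $\bH_2$; for instance, let $\cQ_n=\cQ_n^{\rm cg}$. Then for
every $k\ge1$
$$
\min_{(\wh S_n)}\ \sup_{r>0}\ \limsup_{n\to\infty}\
\frac{\bR_n(\wh S_n;k,r)}{l_k(r)}=\rho_k(\delta) ,
$$
and $S^*$ attains the minimum for all $k$ simultaneously. The Pinsker constant
can be attained adaptively if and only if $\lo=\up$.

If $\delta\ge\delta_k$, then for each $r>0$ the maximal robust risk of $S^*$ on
$W_{k,r}$ is equivalent to \eqref{In.3}. In this case, an estimate that attains
the minimax rate on a ball of greater smoothness cannot improve on \eqref{In.3}
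for even one value of $r$.
\end{corollary}

\begin{remark}
There is no conflict with the efficiency theorems of \cite{KP12,PP}, because
their noise families do not satisfy $\bH_2$. Together, the results say that an
unknown noise level in $[\lo,\up]$ costs nothing if it is the same at all
frequencies, and costs exactly the factor $\rho_k(\delta)$ if it may depend on
the frequency.
\end{remark}

\begin{remark}
The procedure uses only the coefficients \eqref{No.1}, and in the proof of the
lower bound the $\eta_j$ are independent and Gaussian. So
Corollary~\ref{Co.Main} also holds in the Gaussian sequence model
$X_j=\vartheta_j+\sigma_j\zeta_j$, with independent standard normal $\zeta_j$ and
unknown variances $\sigma_j^2\in[1-\delta,1]$.
\end{remark}

\section{Dependent noise under moment conditions}\label{sec:Un}

Condition \eqref{In.2} bounds the conditional variance only on average. To cover
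it, and its strengthenings by higher moments, take a nondecreasing function
$q\mapsto\varkappa_q\in[1,\infty]$ on $[1,\infty)$ with $\varkappa_1=1$. Put
$\varkappa_\infty=\sup_q\varkappa_q$. In this section $\cQ_n$ consists of all
semimartingale noises, conditionally Gaussian or not, such that
\begin{equation}\label{Un.1}
\E_QI_n(f)=0,\qquad
\E_Q|I_n(f)|^{2q}\le\varkappa_q^q\,\|f\|_n^{2q}\,\E|\zeta|^{2q}
\end{equation}
for all $f$ and $q\ge1$, where $\zeta$ is standard normal. The choice
$\varkappa_q=\infty$ for $q>1$ gives \eqref{In.2} with $\varkappa=1$. For every
such family, the minimax risk on a known ball is equivalent to
$l_k(r)n^{-2k/(2k+1)}$.

For $t>0$ and an integer $D\ge1$, define
$$
h(t)=\inf_{q\ge1}\varkappa_q^qt^{1-q},\qquad
M_k(D)=\max\big\{M\in\mathbb N:\ M\,h(nM^{-2k-1})\le D\big\} .
$$
The function $h$ is nonincreasing, equals $1$ on $(0,1]$, and is positive for
$t<\varkappa_\infty$. Hence $M_k(D)$ is nonincreasing in $k$, and
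$D\le M_k(D)\le\max(D,n^{1/(2k+1)})$. The next theorem shows that the risk at
$S=0$ determines the best attainable rate on every Sobolev ball.

\begin{theorem}\label{Th.Un}
\begin{enumerate}
\item[\rm(i)] If an estimate satisfies $\cR_n^*(\wh S,0)\le D/n$, then for all
$k\ge1$ and $r>0$
$$
\sup_{S\in W_{k,r}}\cR_n^*(\wh S,S)\ge c\,M_k(D)^{-2k} ,
$$
where $c>0$ depends only on $k$ and $r$. This remains true if $\cQ_n$ is
restricted to its conditionally Gaussian members.
\item[\rm(ii)] Let $\alpha>0$ and $D\ge n^\alpha$. There is an estimate
$\wt S_D$ such that $\cR_n^*(\wt S_D,0)\le CD/n$ and, for all $k\ge1$ and $r>0$,
$$
\sup_{S\in W_{k,r}}\cR_n^*(\wt S_D,S)\le C\big(D/n+(1+r)M_k(D)^{-2k}\big) ,
$$
where $C$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Co.Un}
If $\varkappa_\infty=\infty$, no sequence of estimates attains the minimax rate on
two Sobolev balls of different smoothness. If $\varkappa_\infty<\infty$, the
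procedure \eqref{Mo.3} with $\lo=0$ and $\up=\varkappa_\infty$ satisfies, for all
$k\ge1$ and $r>0$,
\begin{equation}\label{Un.2}
\sup_{S\in W_{k,r}}\cR_n^*(S^*,S)\sim
((2k+1)r)^{1/(2k+1)}\Big(\frac{\varkappa_\infty}{\pi n}\Big)^{2k/(2k+1)} .
\end{equation}
The right side is then an asymptotic lower bound for all estimates with
$\cR_n^*(\wh S_n,0)=o(n^{-2k/(2k+1)})$.
\end{corollary}

\begin{remark}
Let $D\asymp n^{1/(2k'+1)}$, which corresponds to the minimax rate at smoothness
$k'$, and let $k<k'$. The best rate on $W_{k,r}$ is then as follows.
\begin{itemize}
\item If $\varkappa_q=q^\beta$ with $\beta>0$, then
$\ln(1/h(t))\asymp t^{1/\beta}$ for large $t$. The rate is
$(n^{-1}\ln^\beta n)^{2k/(2k+1)}$.
\item If $\varkappa_q<\infty$ exactly for $q\le q_0$, then $h(t)\asymp t^{1-q_0}$.
The rate is
$$
(Dn^{q_0-1})^{-2k/(2k(q_0-1)+q_0)} .
$$
\item Under \eqref{In.2} alone, $M_k(D)=D$, so the projection estimate with $D$
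terms cannot be improved in order. For instance, the rate $n^{-4/5}$ on $W_{2,r}$
forces a risk of order at least $n^{-2/5}$ on $W_{1,r}$, where the minimax rate
is $n^{-2/3}$.
\end{itemize}
When $\varkappa_\infty=\infty$, we obtain the rates but not the exact constants.
\end{remark}

\section{Proofs}\label{sec:Pr}

For $u\ge0$ and $b\in\cB$ we put
\begin{align*}
\ell(\gamma;u,b)&=\int\big((1-\gamma)^2(u+b)+\gamma^2(1-b)\big)\\
&=\int\big(\gamma^2+(1-\gamma)^2u+(1-2\gamma)b\big) .
\end{align*}
This is an affine function of $(u,b)$. The integrand is smallest at
$\gamma=(u+b)/(1+u)$, and the corresponding value of the integral is
$$
F(u,b)=\int\frac{(u+b)(1-b)}{1+u} .
$$
Given finitely many functions $b_i$ and probabilities $w_i$, we write
$\bar b=\sum_iw_ib_i$.

\subsection{Proof of Theorem \ref{Th.Sh}}

The existence of $\gamma_k$ is Lemma~\ref{Le.Var}(i).

(i) Take $m=0$ and $b=\delta\one_{(0,1)}$ in Lemma~\ref{Le.Var}(ii). By the
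equality case of Lemma~\ref{Le.Re}, this gives $\rho_k\ge\rho_k^\circ$.

Now let $\delta\ge\delta_k$ and $\beta_0=\min(1,2\gamma^\circ)$. For $0<t<1$ the
set $\{\beta_0>t\}$ is the interval $(0,(1-t/2)^{1/k})$. Therefore
\begin{gather*}
\int\beta_0=\int_0^1(1-t/2)^{1/k}\dd t=\frac{\nu_k}{\delta_k},\\
\mom{\beta_0}=\frac1{2k+1}\int_0^1(1-t/2)^{2+1/k}\dd t\le\frac{a_k}{\delta_k} .
\end{gather*}
Put $\beta=\delta_k\beta_0/\delta$, so that $0\le\beta\le\min(1,2\gamma^\circ)$.
For $b\in\cB$ let $\wt b=\delta\beta+(1-\beta)b$. Then $0\le\wt b\le\delta$ and
$\mom{\wt b}\le a_k+\mom b$. By Lemma~\ref{Le.Re},
$$
R_k(\gamma^\circ)+\int(1-2\gamma^\circ)b\le\int\wt b
\le\rho_k^\circ\,p_k(a_k+\mom b) .
$$
This proves (i).

(ii) {\it Lower bound.} Let $s=(x^{-k}-1)_+$, so that $\mom s=a_k$ and
$\int s/(1+s)=\nu_k$. Take $0<w\le1/4$, and put $\tau=w\delta$ and
$A=\{x:\tau\le1-x^k\le2\tau\}$. On $A$ we have $x^k\ge1/2$ and
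$\tau\le s\le4\tau$. The length of $A$ is between $\tau/k$ and $2\tau/k$.

We apply Lemma~\ref{Le.Var}(iii) to $u=s-\tau\one_A$, $b_0=0$ and
$b_1=\delta\one_A$, with $w_0=1-w$ and $w_1=w$. Here $\bar b=\tau\one_A$ and
$u+\bar b=s$, so
$$
F(u,\bar b)=\int\Big(\frac s{1+s}-\frac{\bar b\,s^2}{(1+s)(1+u)}\Big)
\ge\nu_k-32\tau^4 .
$$
The two numbers $\mom{u+b_i}$ lie in $(0,1]$. Under the weights $w_i$ they have
mean $a_k$ and variance
$$
w(1-w)\delta^2\mom{\one_A}^2\ge\frac{\tau^4}{32k^2w} .
$$
Since $p_k''\le p_k''(1)<0$ on $(0,1]$, we get
$\sum_iw_ip_k(\mom{u+b_i})\le\nu_k-c\tau^4/w$ with $c=c(k)>0$. Fix $w=w(k)$ so
small that $c/w\ge64$. Then
$$
\rho_k(\delta)\ge\frac{\nu_k-32\tau^4}{\nu_k-64\tau^4}\ge1+32w^4\delta^4 .
$$

{\it Upper bound.} Since $\rho_k\le3$ by Lemma~\ref{Le.Var}(i), we may assume
that $\delta>0$ is small; the case $\delta=0$ follows from
$R_k(\gamma^\circ)=p_k(a_k)$. We bound the ratio in \eqref{Sh.1} for
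$\gamma=\gamma^\circ$. It equals $1$ for $b=0$. For other $b$ put $a=\mom b$,
$d=\int(1-x^k)^2b$ and $a'=1/(24(k+1))$.

If $a>a'$, Lemma~\ref{Le.Re} bounds the ratio by
$\nu_k/p_k(a_k+a')+\rho_k^\circ(\delta)$. This is less than $1$ for small $\delta$.

Let $a\le a'$. As $1-2\gamma^\circ\le x^{2k}-(1-x^k)^2$, the numerator is at most
$\nu_k+a-d$. Since $p_k'(a_k)=1$ and $p_k''\ge-2(k+1)$ on $[a_k,\infty)$, the
denominator is at least $\nu_k+a-(k+1)a^2$. For $0<\tau\le1/2$, splitting the
integral $\mom b$ at $|1-x^k|=\tau$ gives $a\le5\delta\tau+3d/\tau^2$. With
$\tau=\min(1/2,a/(10\delta))$ this yields
$$
d\ge\min\big(a/24,\ a^3/(600\delta^2)\big) .
$$
So the numerator exceeds the denominator by at most
$$
\max_{a\ge0}\big((k+1)a^2-a^3/(600\delta^2)\big)=C(k)\delta^4 .
$$
The denominator is also at least $\nu_k$, and the bound follows. \qed

\subsection{Proof of Theorem \ref{Th.Up}}

Fix $k$ and $r$, and put $N=v_n^{1/(2k+1)}$. The ratios $T_{k+1}/N$ and $N/T_k$
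tend to zero like powers of $n$. We have to show that
$$
v_n\E\|S^*-S\|^2\le(\rho_kl_k(r)+o(1))N .
$$
All bounds below are uniform in $S\in W_{k,r}$ and $Q\in\cQ_n$. Write
$$
s_B=|\vartheta_B|^2,\qquad z_B=|\eta_B|^2,\qquad
\chi_B=\sum_{j\in B}\vartheta_j\eta_j ,
$$
and let $\Er_l=\sum^{(l)}|g_BX_B-\vartheta_B|^2$ be the loss on the $l$-th band.
For $j\in B$ we have $\varpi_j\ge\pi(j-1)\ge\pi(1-\ve)J_B$. Hence
\begin{equation}\label{Pr.1}
\sum_BJ_B^{2k}s_B\le A_n:=\frac{rN^{2k+1}}{(\pi(1-\ve))^{2k}},\qquad
\sum_{j>T_k}\vartheta_j^2\le\frac{rN^{2k+1}}{T_k^{2k}}=o(N) .
\end{equation}

{\it Step 1. Regular blocks.} Call a block regular if $d_B\le\ve|B|$ and
$\chi_B^2\le\ve^2s_B|B|$. By $\bH_1$ and Chebyshev's inequality,
\begin{equation}\label{Pr.2}
\P(B\text{ is not regular})\le\frac{2L_n}{\ve^2|B|} .
\end{equation}
Put $\Delta_B=0$ if $B$ is regular and $\Delta_B=z_B+|B|$ otherwise, and let
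$\Delta=\sum_B\Delta_B$. Since $z_B\le|B|+d_B$, the Cauchy--Schwarz inequality
gives $\E\Delta_B\le6L_n/\ve^2$. Thus $\E\Delta\le n^{o(1)}$.

On a regular block $2|\chi_B|\le\ve(s_B+|B|)$. Inserting this into
$|X_B|^2=s_B+z_B+2\chi_B$ and using \eqref{Mo.2}, we obtain
\begin{equation}\label{Pr.3}
U_B\le s_B,\qquad (1+\ve)U_B\ge(1-\ve)s_B+z_B-(1+3\ve)|B| .
\end{equation}
We also have $|X_B|^2\le2s_B+2z_B$ and $s_B\le2|X_B|^2+2z_B$. So on every block,
regular or not,
\begin{equation}\label{Pr.4}
z_B\le2|B|+\Delta_B,\quad U_B\le2(s_B+\Delta_B),\quad
s_B\le8(U_B+|B|+\Delta_B) .
\end{equation}

{\it Step 2. Rough bounds.} Let $\mu_l$ be the essential supremum in
$R_l(\gamma_l)$. If $0<\wh m_l\le T_l$, then
$(1-g_B)^2\le\mu_l(J_B/\wh m_l)^{2l}$. By Jensen's inequality,
$\sum^{(l)}g_B^2|B|\le\wh m_l\int\gamma_l^2$. In view of \eqref{Mo.2},
\begin{equation}\label{Pr.5}
\sum\nolimits^{(l)}\big(g_B^2|B|+(1-g_B)^2U_B\big)\le\wh m_lR_l(\gamma_l)
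\qquad\text{if }\wh m_l\le T_l ,
\end{equation}
the case $\wh m_l=0$ being trivial. If $\wh m_l>T_l$, the left side is at most
$T_l$. Since $R_l(\gamma_l)\le3$, it is always at most $3\min(\wh m_l,T_l)$.
Combine this with \eqref{Pr.4} and with
$\Er_l\le2\sum^{(l)}((1-g_B)^2s_B+g_B^2z_B)$. For an absolute constant $C$ we get
\begin{equation}\label{Pr.6}
\Er_l\le C(T_l+\Delta),\qquad
\Er_l\le2\sum\nolimits^{(l)}s_B+C(\wh m_l+\Delta) .
\end{equation}

{\it Step 3. Frequencies outside the $k$-th band.} The indices $j\le T_{k^*+1}$
contribute at most $L_nT_{k+1}=o(N)$ to the risk. The indices $j>T_1$ contribute
$o(N)$ by \eqref{Pr.1}. By the first bound in \eqref{Pr.6}, the bands $l>k$
contribute at most $Ck^*(T_{k+1}+\E\Delta)=o(N)$.

Let $l<k$. By \eqref{Pr.4} and the subadditivity of $x\mapsto x^{1/(2l+1)}$,
$$
\wh m_l\le C\Big(\sum\nolimits^{(l)}J_B^{2l}s_B\Big)^{1/(2l+1)}
+C\sum\nolimits^{(l)}(J_B^{2l}\Delta_B)^{1/(2l+1)} .
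$$
In this band $J_B>T_k$, so the first sum is at most
$A_nT_k^{-2(k-l)}=o(N^{2l+1})$. If $\Delta_B\ne0$, then $J_B\le4\Delta_B/\ve$ by
\eqref{Mo.1}, so the second sum is at most $4\Delta/\ve$. Hence
$\E\wh m_l=o(N)$. The second bounds in \eqref{Pr.6} and \eqref{Pr.1} now give
$\E\,\Er_l=o(N)$.

{\it Step 4. The $k$-th band.} Let $\Omega_0$ be the event that all blocks of
this band are regular. By \eqref{Mo.1} and \eqref{Pr.2},
$\P(\Omega_0^c)\le n^{o(1)}/T_{k+1}$. So \eqref{Pr.6} gives
$$
\E\,\Er_k\one_{\Omega_0^c}\le n^{o(1)}T_k/T_{k+1}
=n^{1/(2k(k+1))+o(1)}=o(N) .
$$

From now on we work on $\Omega_0$. By \eqref{Pr.1} and \eqref{Pr.3},
$a_k\wh m_k^{2k+1}\le A_n$. Thus $\wh m_k=O(N)$, and \eqref{Pr.5} applies for
large $n$. Define
$$
b_B=\frac1{|B|}\min\big(s_B-U_B,\ \delta|B|,\ (|B|-z_B)_+\big),\qquad
e_B=\min(s_B,4\ve|B|) .
$$
Then $0\le b_B\le\delta$, and we claim that
\begin{equation}\label{Pr.7}
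z_B\le(1-b_B+\ve)|B|,\qquad (1-2\ve)s_B\le U_B+b_B|B|+e_B .
\end{equation}
For the first inequality, note that $b_B|B|\le|B|-z_B$ if $z_B\le|B|$, and that
$b_B=0$ otherwise. The second is obvious if $b_B|B|=s_B-U_B$ or $e_B=s_B$. In the
remaining case regularity gives $|B|-z_B\le(b_B+\ve)|B|$, while \eqref{Pr.3} gives
$(1-2\ve)s_B\le U_B+|B|-z_B+3\ve|B|$. This proves the claim.

By regularity, $2g_B(1-g_B)|\chi_B|\le\ve(1-g_B)^2s_B+\ve g_B^2|B|$. With
$\lambda=(1+\ve)/(1-2\ve)$, it follows from \eqref{Pr.7} that
\begin{align*}
|g_BX_B-\vartheta_B|^2&\le(1+\ve)(1-g_B)^2s_B+g_B^2(1-b_B+2\ve)|B|\\
&\le\lambda\big(g_B^2|B|+(1-g_B)^2U_B+(1-2g_B)b_B|B|\big)\\
&\qquad+\lambda e_B+2\ve g_B^2|B| .
\end{align*}
By \eqref{Pr.5}, $\ve\sum^{(k)}g_B^2|B|=o(N)$. Lemma~\ref{Le.Re} with
$\kappa=4\ve$, applied to the step function $e_B/|B|$, shows that
$\sum^{(k)}e_B=o(N)$.

Let $b$ equal $b_B$ on each block of the band and vanish elsewhere. Then
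$\sum^{(k)}(1-2g_B)b_B|B|=\int(1-2\gamma_k(x/\wh m_k))b(x)\dd x$, and
$$
a_k\wh m_k^{2k+1}+\mom b\le\sum\nolimits^{(k)}J_B^{2k}(U_B+b_B|B|)
\le\sum\nolimits^{(k)}J_B^{2k}s_B\le A_n .
$$
Summing over the blocks, and using \eqref{Pr.5} and Lemma~\ref{Le.Var}(ii), we
arrive at
$$
\Er_k\le\lambda\rho_k\,p_k(A_n)+o(N)=(\rho_kl_k(r)+o(1))N
\quad\text{on }\Omega_0 ,
$$
with a nonrandom remainder. The theorem is proved. \qed

\subsection{Proof of Theorem \ref{Th.Lo}}

We use Gaussian priors, as in \cite{Pi}. The noise is matched to each prior so
that the observations carry no information about which prior was used.

\begin{proposition}\label{Pr.Ba}
Assume $\bH_2$. Let $u\ge0$ and finitely many $b_i\in\cB$ be continuous, with
compact supports in $(0,\infty)$, and let $w_i$ be probabilities. Let
$r_i>\pi^{2k}\mom{u+b_i}$, where $r_i=0$ is also allowed if $u+b_i\equiv0$. Then
$$
\liminf_{n\to\infty}\ \inf_{\wh S}\ \sum_iw_i\bR_n(\wh S;k,r_i)\ge F(u,\bar b) .
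$$
\end{proposition}

\begin{proof}
Put $N=v_n^{1/(2k+1)}$ and $x_j=\varpi_j/(\pi N)$. Take a compact interval in
$(0,\infty)$ that contains all the supports, and let $\mathcal J$ be the set of
$j$ with $x_j$ in this interval. Let an index $\iota$ with law $(w_i)$, a Brownian
motion $W$ and standard normal variables $\zeta_j,\zeta_j'$ be independent. Define
\begin{gather*}
\vartheta_j=\sqrt{(u+b_\iota)(x_j)}\,\zeta_j,\qquad
S=v_n^{-1/2}\sum_{j\in\mathcal J}\vartheta_j\phi_j,\\
\xi_t=\sqrt{\lo}\,W_t+v_n^{-1/2}\sum_{j\in\mathcal J}
\sqrt{\delta-b_\iota(x_j)}\,\zeta_j'\int_0^t\phi_j(s)\dd s .
\end{gather*}
Given $\iota$, the noise is a centered Gaussian semimartingale independent of
$S$. Its increments are stationary, because the sine and the cosine of each
frequency have the same variance. The conditional variance of $I_n(f)$ is
$$
\lo\|f\|_n^2+\up\sum_{j\in\mathcal J}(\delta-b_\iota(x_j))
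\Big(\frac1{\sqrt n}\int_0^nf\phi_j\,\dd t\Big)^2 .
$$
By Bessel's inequality, it lies between $\lo\|f\|_n^2$ and $\up\|f\|_n^2$. So the
conditional law of the noise belongs to $\cQ_n$.

The path $y$ is a fixed function of $W$ and of the variables
$\vartheta_j+\sqrt{\delta-b_\iota(x_j)}\,\zeta_j'$. Given $\iota$, these are
independent centered normal variables with variances $u(x_j)+\delta$. Hence $y$ is
independent of $\iota$.

Given $\iota$, the covariances of $\vartheta_j$ and of $X_j$ with $y_t$ are
$v_n^{-1/2}\int_0^t\phi_j$ multiplied by $(u+b_\iota)(x_j)$ and by $1+u(x_j)$
respectively. By joint normality,
$$
\E(\vartheta_j\mid y,\iota)=\frac{u+b_\iota}{1+u}(x_j)X_j,
\quad\text{and so}\quad
\E(\vartheta_j\mid y)=\frac{u+\bar b}{1+u}(x_j)X_j .
$$
As $\E\vartheta_j^2=(u+\bar b)(x_j)$ and $\E X_j^2=1+u(x_j)$, every estimate
$\wh\vartheta$ of $\vartheta=(\vartheta_j)_{j\in\mathcal J}$ satisfies
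\begin{equation}\label{Pr.8}
\E|\wh\vartheta-\vartheta|^2\ge
\sum_{j\in\mathcal J}\frac{(u+\bar b)(1-\bar b)}{1+u}(x_j)
=N\big(F(u,\bar b)+o(1)\big) .
\end{equation}

Let $A=\{S\in W_{k,r_\iota}\}$. Given $\iota=i$, the squared Sobolev norm of $S$
has mean $\pi^{2k}\mom{u+b_i}+o(1)$ and variance $O(1/N)$. Thus $\P(A)\to1$. On
$A$ we have $|\vartheta|^2\le C_0N$ for a constant $C_0$, since the $x_j$,
$j\in\mathcal J$, are bounded away from zero.

Given $\wh S$, let $\wh\vartheta$ be the projection of the coefficients of
$\sqrt{v_n}\,\wh S$ with indices in $\mathcal J$ onto the ball
$\{|x|^2\le C_0N\}$. Then
$$
\E|\wh\vartheta-\vartheta|^2\one_A\le N\sum_iw_i\bR_n(\wh S;k,r_i) .
$$
Since $\E|\vartheta|^4=O(N^2)$, we also have
$\E|\wh\vartheta-\vartheta|^2\one_{A^c}=o(N)$, uniformly in $\wh S$. Comparison
with \eqref{Pr.8} ends the proof.
\end{proof}

To prove (i), take a positive $\rho'$ with $\rho<\rho'<\rho_k$. Let $u$, $b_i$ and
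$w_i$ be given by Lemma~\ref{Le.Var}(iv) for $\rho'$. For $\lambda>1$ put
$r_i=\lambda^{2k+1}\pi^{2k}(a_k+\mom{b_i})$. Then
$F(u,\bar b)\ge(\rho'/\lambda)\sum_iw_il_k(r_i)$. For $\lambda$ close to $1$,
Proposition~\ref{Pr.Ba} gives (i) with $\mathcal E=\{r_i\}$.

To prove (ii), take a continuous $b\in\cB$ with compact support in $(0,\infty)$
and with $\pi^{2k}\mom b<r$. Apply the proposition with $u=b_0=0$, $r_0=0$,
$b_1=b$, $r_1=r$ and $w_1=w$. After division by $w$ we get
$$
\liminf_{n\to\infty}\bR_n(\wh S_n;k,r)\ge\int b(1-wb) .
$$
Let $w\to0$. By the equality case of Lemma~\ref{Le.Re} and approximation, the
supremum of $\int b$ over such $b$ is $\rho_k^\circ l_k(r)$. \qed

\subsection{Proof of Theorem \ref{Th.Un}}

(i) We compare the risks at zero and at a rough signal, following the idea of
\cite{Le,BL}. Put $\cR_0=\cR_n^*(\wh S,0)$ and
$\cR_1=\sup_{W_{k,r}}\cR_n^*(\wh S,S)$. Take an integer $J\ge1$ and $t>0$ with
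$h(t)>0$, and let
$$
Z=\sqrt{t/n}\sum_{j\le J}\zeta_j\phi_j,\qquad w=\min(1,h(t)/t) .
$$
Let $\iota$ be an independent Bernoulli variable with mean $w$, and consider the
noise $\xi_s=\iota\int_0^sZ$. Given $\iota$, the integral $I_n(f)$ is centered
normal with variance at most $\iota t\|f\|_n^2$. Since $wt^q\le\varkappa_q^q$ for
all $q$, this noise satisfies \eqref{Un.1}.

With $S=0$ this noise produces, with probability $w$, the path $\int_0^\cdot Z$.
The signal $Z$ with zero noise produces the same path. Let $\wh S_Z$ be the value
of the estimate on it. Then $w\E\|\wh S_Z\|^2\le\cR_0$ and
$\E\|\wh S_Z-Z\|^2\one_{\{Z\in W_{k,r}\}}\le\cR_1$. By the triangle inequality,
\begin{equation}\label{Pr.9}
\sqrt{\cR_0/w}+\sqrt{\cR_1}\ge\big(\E\|Z\|^2\one_{\{Z\in W_{k,r}\}}\big)^{1/2} .
\end{equation}

Take $M=M_k(D)+1$, $J=8M$ and $t=c_0nM^{-2k-1}$ with $0<c_0\le1$. By the
definition of $M_k(D)$ and the monotonicity of $h$, we have $Mh(t)>D$. Let $V$ be
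the squared Sobolev norm of $Z$. Then $\E V\le8c_0(k+1)(8\pi)^{2k}$, and we choose
$c_0=c_0(k,r)$ so that $\E V\le r/6$. Since $\E\zeta_i^2\zeta_j^2\le3$,
$$
\E\|Z\|^2\one_{\{V>r\}}\le3\,\E\|Z\|^2\,\E V/r\le\E\|Z\|^2/2 .
$$
So the right side of \eqref{Pr.9} is at least $2\sqrt{Mt/n}$.

If $t\ge1$, then $\cR_0/w\le Dt/(nh(t))\le Mt/n$. If $t<1$, then $w=1$ and we use
$\cR_0\le\cR_1$. In both cases
$$
\cR_1\ge Mt/n=c_0M^{-2k}\ge c_04^{-k}M_k(D)^{-2k} .
$$

(ii) We use \eqref{No.1} with $\up=1$, and block thresholding as in \cite{HKP}.
Write $M_l=M_l(D)$, $t_l=nM_l^{-2l-1}$ and $\tau_l=6M_lt_l$. Put
$K=\lceil1/(2\alpha)\rceil$; then $M_l=D$ for $l\ge K$. The estimate $\wt S_D$
keeps the empirical coefficients with $j\le D$ and discards those with $j>M_1$.
For $1\le l<K$, it keeps the block $B_l=(M_{l+1},M_l]$ if and only if
$|X_{B_l}|^2>4\tau_l$.

Consider a nonempty block and omit the index $l$. Then $M>D$, and hence $t>1$.
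Put $s=|\vartheta_B|^2$ and $z=|\eta_B|^2$. If the block is kept, the loss is $z$,
and $z\le\tau$ implies $s\ge\tau$. If it is discarded, the loss is
$s\le9\max(\tau,z)$. In either case the loss is at most
\begin{equation}\label{Pr.10}
9\min(s,\tau)+9z\one_{\{z>\tau\}} .
\end{equation}
For $1\le q\le M$, Lemma~\ref{Le.Mom} gives
$$
\E z\one_{\{z>\tau\}}\le(3M\varkappa_q)^q\tau^{1-q}
=6M2^{-q}\varkappa_q^qt^{1-q} .
$$
If $\varkappa_M>t$, the values $q>M$ do not affect the infimum $h(t)$, and we
obtain the bound $3Mh(t)\le3D$. If $\varkappa_M\le t$, the choice $q=M$ gives the
bound $6Mt2^{-M}\le6n2^{-n^\alpha}\le C$. So the second terms in \eqref{Pr.10},
together with the indices $j\le D$, contribute at most $CD$ to
$n\E\|\wt S_D-S\|^2$. This settles the case $S=0$.

Let $S\in W_{k,r}$. The first terms in \eqref{Pr.10} for $l<k$, together with the
indices $j>M_1$, contribute at most
$9\sum_{j>M_k}\vartheta_j^2\le9rnM_k^{-2k}$.

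It remains to show that $\tau_l\le C\tau_k=6CnM_k^{-2k}$ for $k\le l<K$. This is
clear if $M_l=M_k$. If $M_l<M_k$, then
$$
(M_l+1)\,h\big(n(M_l+1)^{-2l-1}\big)>D\ge M_kh(t_k)\ge(M_l+1)h(t_k) .
$$
As $h$ is nonincreasing, $n(M_l+1)^{-2l-1}<t_k$. Thus $t_l\le2^{2l+1}t_k$ and
$\tau_l\le2^{2K}\tau_k$. \qed

\subsection{Proof of Corollary \ref{Co.Un}}

Let $\varkappa_\infty=\infty$, so that $h>0$ everywhere. An estimate with the
minimax rate at smoothness $k'>k$ satisfies the hypothesis of
Theorem~\ref{Th.Un}(i) with $D=O(n^{1/(2k'+1)})$. Fix $m>0$. For large $n$ and all
$M\ge mn^{1/(2k+1)}$ we have $Mh(nM^{-2k-1})\ge Mh(m^{-2k-1})>D$. Hence
$M_k(D)=o(n^{1/(2k+1)})$, and the estimate does not have the minimax rate at
smoothness $k$.

Now let $\varkappa_\infty<\infty$, and use \eqref{No.1} with
$\up=\varkappa_\infty$. Lemma~\ref{Le.Mom} and Markov's inequality with $q=x/4$
give, for $x\ge4$,
$$
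\P(|\eta_B|^2>|B|+x)\le\Big(\frac{|B|+x/2}{|B|+x}\Big)^{x/4}
\le\exp\Big(-\frac{x^2}{8(|B|+x)}\Big) .
$$
So $\bH_1$ holds with $\delta=1$ and bounded $L_n$. Theorems~\ref{Th.Up}
and~\ref{Th.Sh}(i) give the upper bound in \eqref{Un.2}. They also show that
$\cR_n^*(S^*,0)=o(n^{-2k/(2k+1)})$.

For the lower bound, apply \eqref{Pr.9} with a fixed $t<\varkappa_\infty$ and
$J=[mn^{1/(2k+1)}]$, where $t\pi^{2k}m^{2k+1}<(2k+1)r$. Then $w>0$ does not depend
on $n$, and $\P(Z\in W_{k,r})\to1$ by the law of large numbers. If
$\cR_0=o(n^{-2k/(2k+1)})$, we obtain $\cR_1\ge(mt+o(1))n^{-2k/(2k+1)}$. The
supremum over the admissible $m$ and $t$ gives the constant in \eqref{Un.2}. \qed

\appendix
\section{Appendix}

\subsection{Properties of the variational problem}

\begin{lemma}\label{Le.Re}
If $0\le b\le\kappa$ and $\mom b<\infty$, then
$$
\int b\le(\kappa/\nu_k)^{2k/(2k+1)}p_k(\mom b) ,
$$
with equality for $b=\kappa\one_{(0,m)}$, $m>0$.
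\end{lemma}

\begin{proof}
We may assume that $\kappa>0$. Put $m=\kappa^{-1}\int b$. Integrating the
inequality $(x^{2k}-m^{2k})(b-\kappa\one_{(0,m)})\ge0$, we get
$\mom b\ge\kappa m^{2k+1}/(2k+1)$. This is the assertion.
\end{proof}

Let $\cT$ be the set of pairs $(u,b)$ of continuous functions with compact
supports in $(0,\infty)$ such that $u\ge0$, $\mom u\le a_k$ and $b\in\cB$.

\begin{lemma}\label{Le.Var}
\begin{enumerate}
\item[\rm(i)] The infimum in \eqref{Sh.1} is attained at some $\gamma_k$, and
$R_k(\gamma_k)\le\rho_k\le3$.
\item[\rm(ii)] For all $m\ge0$ and $b\in\cB$,
$$
mR_k(\gamma_k)+\int\big(1-2\gamma_k(x/m)\big)b(x)\dd x
\le\rho_k\,p_k(a_km^{2k+1}+\mom b) .
$$
\item[\rm(iii)] If $u\ge0$, $0<\mom u<\infty$ and $b_i\in\cB$, then for any
probabilities $w_i$
$$
F(u,\bar b)\le\rho_k\sum_iw_ip_k(\mom{u+b_i}) .
$$
\item[\rm(iv)] For every $\rho<\rho_k$ there are finitely many pairs
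$(u,b_i)\in\cT$, with a common $u$, and probabilities $w_i$ such that
$$
F(u,\bar b)\ge\rho\sum_iw_ip_k(a_k+\mom{b_i}) .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $\gamma=\gamma^\circ$ and using Lemma~\ref{Le.Re}, we get
$\rho_k\le1+\rho_k^\circ\le3$.

The supremum of $\int(1-\gamma)^2u$ over the functions $u$ allowed in $\cT$ is
the second term of $R_k(\gamma)$. Every $b\in\cB$ is a limit in
$L_1((1+x^{2k})\dd x)$ of functions allowed in $\cT$. Hence the supremum in
\eqref{Sh.1} is at most $\rho$ if and only if $\gamma$ belongs to all the sets
$$
\Gamma_\rho(u,b)=\{\gamma\in\Gamma:\ \ell(\gamma;u,b)\le\rho\,p_k(a_k+\mom b)\},
\qquad(u,b)\in\cT .
$$
The function $\ell(\cdot;u,b)$ is convex and continuous in $L_2$, and it is at
least $\int\gamma^2-\int b$. So these sets are weakly compact. For $\rho>\rho_k$
their intersection is nonempty, and it decreases as $\rho\downarrow\rho_k$. By
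compactness it is nonempty for $\rho=\rho_k$, which gives $\gamma_k$. The choice
$b=0$ yields $R_k(\gamma_k)\le\rho_k\nu_k\le\rho_k$.

(ii) For $m>0$, apply \eqref{Sh.1} to the function $b(m\,\cdot)$ and multiply by
$m$. The case $m=0$ follows in the limit, because
$\int\gamma_k(x/m)b(x)\dd x\le(m\int\gamma_k^2\int b^2)^{1/2}$.

(iii) Choose $m$ with $a_km^{2k+1}=\mom u$, and put $\gamma=\gamma_k(\cdot/m)$.
Then $\int(\gamma^2+(1-\gamma)^2u)\le mR_k(\gamma_k)$. So (ii) gives
$\ell(\gamma;u,b_i)\le\rho_kp_k(\mom{u+b_i})$. Average over $i$ and use
$F(u,\bar b)\le\ell(\gamma;u,\bar b)$.

(iv) For $\rho<\rho_k$ the sets $\Gamma_\rho(u,b)$ have empty intersection. By
compactness, so do finitely many of them, say those of the pairs $(u_i,b_i)$.

We use the theorem of Fan, Glicksberg and Hoffman \cite{FGH}: if finitely many
real convex functions on a convex set are nowhere all negative, then some convex
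combination of them is nonnegative everywhere. It provides probabilities $w_i$
such that, with $u=\sum_iw_iu_i$,
$$
\ell(\gamma;u,\bar b)=\sum_iw_i\ell(\gamma;u_i,b_i)
\ge\rho\sum_iw_ip_k(a_k+\mom{b_i})\qquad\text{for all }\gamma\in\Gamma .
$$
The pairs $(u,b_i)$ belong to $\cT$. It remains to take
$\gamma=(u+\bar b)/(1+u)$.
\end{proof}

\subsection{Moments of the block energy}

The next lemma rests on a standard Gaussian averaging argument; compare
\cite{HKZ}.

\begin{lemma}\label{Le.Mom}
Under \eqref{Un.1}, for every finite set $B$ and every $q\ge1$,
$$
\E_Q|\eta_B|^{2q}\le(\varkappa_q/\up)^q(|B|+2q)^q .
$$
\end{lemma}

\begin{proof}
Let $G$ be a standard normal vector in $\mathbb R^B$, independent of the noise.
Compute $\E|\sum_{j\in B}G_j\eta_j|^{2q}$ in two ways, by conditioning on the
noise and by conditioning on $G$. In view of \eqref{Un.1}, this gives
$$
\E|\zeta|^{2q}\,\E_Q|\eta_B|^{2q}\le\E|\zeta|^{2q}\,(\varkappa_q/\up)^q\,\E|G|^{2q} .
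$$
With $m=\lceil q\rceil$ we have
$\E|G|^{2m}=\prod_{i=0}^{m-1}(|B|+2i)\le(|B|+2q)^m$. By Lyapunov's inequality,
$\E|G|^{2q}\le(|B|+2q)^q$.
\end{proof}

\end{document}
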